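# The optimal tradeoff between K-Means error and local must-link constraints in high dimensions

Claude

*Autonomous unpublished manuscript*

*Keywords:* Constrained clustering; Tradeoff curve; Convex relaxation; Vector quantization

**Abstract.** Homotopy methods follow stationary points of the tradeoff between K-Means error and constraint violation, but they do not locate the best tradeoff. The best tradeoff is determined here, asymptotically, for must-link constraints that join a data point to an infinitesimal Gaussian perturbation of itself.

First, take any distribution on $\mathbb R^d$ with finite second moment, observed with isotropic Gaussian noise of variance $t\in[1,2]$, and take isotropic perturbations. The normalized optimum over hard clusterings then agrees with the optimum of the standard convex relaxation with its penalty multiplied by $\sqrt2$. The relative and additive errors are $O(d^{-1/8})$ on average over $t$, uniformly in the prototypes, their number, and the weight of the constraints. The normalization is that of vector quantization with exponentially many prototypes.

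Second, for Gaussian data with $k$ clusters and arbitrary positive definite data and perturbation covariances, the suitably normalized optimum equals the value of an explicit matrix program up to $O((\log k)^{-1/9})$ in every dimension. A weighted nearest prototype rule in one Mahalanobis metric attains it to the same accuracy.

## 1. Introduction

Many learning problems are posed with two criteria and a weight $\lambda$ between them. In constrained clustering one criterion is the K-Means error, and the other charges for violated relations between pairs of points [1,2]. The central object is the tradeoff curve, which records how much of one criterion must be given up to improve the other.

Easterling, Watson, and Ramakrishnan [1] ask how solutions can be followed as $\lambda$ changes, what to do about multiple solutions at one $\lambda$, and which $\lambda$ is canonical. They construct probability-one homotopies that reach a Karush–Kuhn–Tucker point when a multiplier stays bounded. Such a curve of stationary points does not reveal its distance from the optimal tradeoff. They also note that their prototypes produce only convex clusters, and the cost of this restriction is left open.

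These matters are studied here for the cluster hypothesis, which says that nearby points belong together and is expressed in [1,3] by $\delta$-constraints. A random data point $Y$ is linked to a random neighbor $Y+\delta Z$, and a clustering is charged for its probability of breaking the link, to first order in $\delta$.

Three lines of earlier work are closest. For fixed prototypes the problem is a uniform metric labeling problem. Its standard convex relaxation can be rounded at a loss of a factor of two, on graphs [4] and in the continuum [5]. That guarantee does not say what the loss is on a given instance. Random partitions of normed spaces that rarely separate close points are studied, up to constant factors, in [6,7]. Finally, Novaga and Song [8] proved that the least surface area of a convex lattice tile is asymptotically $\sqrt2$ times that of a ball of equal volume. They combine Gaussian smoothing with the multi-bubble theorem of Milman and Neeman [9] for the lower bound, and use random lattices for the upper bound. Lemmas 2 and 4 below use the same combination. Lattices offer no matching construction for general data and prototypes.

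The contributions are the following.

(1) A rounding scheme turns a soft clustering into a hard one with loss factor $\sqrt2+o(1)$, apart from a slight blurring of the data and an additive term that does not depend on the number of clusters (Lemma 6).

(2) In high dimensions, for any data distribution of finite variance blurred by Gaussian noise of a typical level, $\sqrt2$ is asymptotically the exact factor for every set of prototypes. Thus a convex program gives the whole normalized tradeoff (Theorem 2). Under a second moment bound, it can also select the prototypes from a list, if $O(d\log 2k)$ times as many clusters are allowed (Theorem 3).

(3) For Gaussian data the optimum over all partitions and all prototypes is evaluated as $k\to\infty$, and convex clusters asymptotically attain it (Theorem 4). The case $\lambda=0$ is the classical Gaussian rate-distortion formula [10].

The results concern distributions and the limit $\delta\to0$. Cannot-link constraints, finite samples, and running times are not treated.

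Section 2 collects the tools. Section 3 builds a map from hard to soft clusterings and a map back. Section 4 solves the Gaussian case, and Section 5 discusses the consequences.

## 2. Mathematical background

Superscripts index vectors and subscripts index components. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the semidefinite order. For a random vector, $\|V\|_2=(E\|V\|^2)^{1/2}$. Logarithms are natural. The vectors $G$ and $Z$ are standard Gaussian, with law $\gamma$, and are independent of previously introduced variables unless otherwise stated. Relative entropy is written $D(\cdot\|\cdot)$. The symbol $\kappa$ denotes an absolute constant that may change from line to line.

### 2.1. Penalty function and constraints

Let the data point $Y\in\mathbb R^d$ have a density and finite second moment, and let $X=(x^1,\dots,x^k)$ be prototypes. A *hard clustering* is a Borel map $c:\mathbb R^d\to\{1,\dots,k\}$. A *soft clustering* is a $C^1$ map $f=(f_1,\dots,f_k)$ from $\mathbb R^d$ to the probability simplex. Their errors are

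$$K_Y(c,X)=E\|Y-x^{c(Y)}\|^2,\qquad K_Y(f,X)=E\sum_i f_i(Y)\|Y-x^i\|^2 .$$

For a positive definite link covariance $\Sigma$, the penalty of a hard clustering is

$$F_Y(c)=\sqrt\pi\,\liminf_{\delta\downarrow0}\frac1\delta\,P\big[c(Y+\delta\Sigma^{1/2}Z)\ne c(Y)\big].\tag{1}$$

Unless $\Sigma$ is mentioned, it is the identity. The penalty of a soft clustering is

$$T_Y(f)=E\sum_i\|\nabla f_i(Y)\|.$$

**Observation 1.** $K_Y(f,X)$ is linear in $f$ and $T_Y(f)$ is convex. The standard relaxation [4,5] replaces the indicator of $c(y)\neq c(y')$ by $\frac12\sum_i|f_i(y)-f_i(y')|$. For Lipschitz $f$ this turns (1) into $T_Y(f)/\sqrt2$. Hence $T_Y$ is $\sqrt2$ times the standard relaxed penalty.

**Observation 2.** Suppose that a random label has conditional law $f(Y)$ given $Y$, and $f'(Y')$ given $Y'$. By the triangle inequality, $K_Y(f,X)^{1/2}$ and $K_{Y'}(f',X)^{1/2}$ differ by at most $\|Y-Y'\|_2$. Either clustering may be hard.

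**Observation 3.** Let $\operatorname{Per}(c)$ be half the sum of the Gaussian perimeters of the cells of $c$. Then $F_G(c)\ge\sqrt2\operatorname{Per}(c)$.

To see this, write the indicator of a violation as half the sum of the absolute increments of the cell indicators. For fixed $Z=z$, the lower limit of each expected difference quotient is at least the Gaussian-weighted variation of the cell indicator in direction $z$. If $F_G(c)<\infty$, Fatou's lemma therefore shows that each cell has locally finite perimeter. Its directional variation is then the weighted integral of $|z^T\nu|$ over the reduced boundary, with $\nu$ the unit normal [11]. Finally, $E|Z^T\nu|=\sqrt{2/\pi}$.

### 2.2. Gaussian inequalities

The Gaussian isoperimetric and Poincaré inequalities and the entropy inequality

$$E_\nu h\le D(\nu\|\gamma)+\log E_\gamma e^h$$

are used freely [12]. Taking $h$ linear shows that the mean of $\nu$ has squared norm at most $2D(\nu\|\gamma)$. Consequently, if $0\le w\le b$, and if $\iota$ is a label with at most $k$ values that may depend on $G$ in any way, then

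$$\|E[Gw(G)]\|\le Ew\,\sqrt{2\log(b/Ew)},\tag{2}$$

$$\|E[G\mid\iota]\|_2^2\le2\log k.\tag{3}$$

Let $\varphi$ and $\bar\Phi$ be the scalar Gaussian density and upper tail. For $s\ge0$, the bound $\bar\Phi(s)\ge\varphi(s+1)$ gives

$$\bar\Phi(s)\ge e^{-(s+2)^2/2}\ge2e^{-(s+3)^2/2}.\tag{4}$$

The next lemma is a form of Ledoux's $L^1$ logarithmic Sobolev inequality [13]. The coefficient one on the gradient is essential below.

**Lemma 1.** *If $h\ge0$ is bounded and $C^1$, and $Eh(G)=1$, then*

$$E\big[h\sqrt{2\log(1+h)}\big]\le E\|\nabla h\|+\kappa .$$

**Proof.** A set of measure $p=\bar\Phi(s)$ has Gaussian perimeter at least $\varphi(s)\ge p\max(s,0)$. By (4) this is at least $p(\sqrt{2\log(1/p)}-2)$. The set $\{h>\theta\}$ has measure at most $\min(1,1/\theta)$, so the coarea formula gives

$$E\|\nabla h\|\ge\int_0^\infty P[h>\theta]\big(\sqrt{2\log_+\theta}-2\big)d\theta=E\Big[h\int_0^1\sqrt{2\log_+(hs)}\,ds\Big]-2 .$$

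Now use $\log(1+h)\le\log_+(hs)+\log(2/s)$ and the subadditivity of the square root. •

### 2.3. Multi-bubble theory

**Theorem 1** (*Milman and Neeman* [9])**.** *Let $p\in\mathbb R^q$, $q\ge2$, be a positive probability vector. There is $b\in\mathbb R^q$ such that the clustering $c^*(g)=\arg\max_i(g_i+b_i)$ of $\mathbb R^q$ has Gaussian cell masses $p$. Every clustering $c$ of $\mathbb R^d$, $d\ge q-1$, with these masses satisfies $\operatorname{Per}(c)\ge\operatorname{Per}(c^*)$.*

Adding unused coordinates changes neither masses nor perimeters, so the inequality holds for every $d$.

**Lemma 2.** *A hard clustering with Gaussian cell masses $p_i$ satisfies*

$$F_G(c)\ge\sum_ip_i\sqrt{2\log(1/p_i)}-4 .$$

**Proof.** Discard null cells, and assume that at least two cells remain. On every face of cell $i$ of $c^*$, the inward unit normal has $i$th component $1/\sqrt2$. The divergence theorem thus gives $E\,G_{c^*(G)}=\sqrt2\operatorname{Per}(c^*)$. By Theorem 1 and Observation 3, this is at most $F_G(c)$.

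Let $m$ be the median of $\zeta=\max_i(G_i+b_i)$. Then $m\ge b_i$ for all $i$, and $E|\zeta-m|\le1$ by the Poincaré inequality. Independence and (4) give

$$p_i\ge P[G_i+b_i>m]\;P\big[\max_{j\ne i}(G_j+b_j)\le m\big]\ge e^{-(m-b_i+3)^2/2}.$$

Therefore

$$E\,G_{c^*(G)}=E\zeta-m+\sum_ip_i(m-b_i)\ge\sum_ip_i\sqrt{2\log(1/p_i)}-4.\quad\bullet$$

### 2.4. Exponential clocks

Let $e_1,e_2,\dots$ be independent exponential variables of mean one, called clocks. The *winner* for a finitely supported probability vector $p$ is the index minimizing $e_i/p_i$. It has law $p$. This rounding device is used in [14], and the collision formula in the next proof appears in [15].

**Lemma 3.** *With the same clocks, the winners for $p$ and $p'$ differ with probability at most*

$$\sum_{i<j}|p_ip'_j-p_jp'_i|\le\sum_i|p_i-p_i'|.$$

**Proof.** Put $\Delta_i=\sum_j(p_ip'_j-p_jp'_i)_+$. Suppose $p_i,p'_i>0$. Index $i$ wins twice exactly when $e_j>e_i\max(p_j/p_i,p'_j/p'_i)$ for all $j\ne i$. This event has probability

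$$\frac{p_ip'_i}{\sum_j\max(p_jp'_i,p_ip'_j)}=\frac{p_ip'_i}{p'_i+\Delta_i}.$$

The denominator is at least $p_i$. Hence $i$ wins for $p$ but not for $p'$ with probability $p_i\Delta_i/(p'_i+\Delta_i)\le\Delta_i$. The bound $\Delta_i$ is immediate if $p_ip'_i=0$. Summing over $i$ gives the first bound. The second follows by writing $p'=p+(p'-p)$. •

For any vectors $\xi^i$, the Cauchy–Schwarz inequality gives

$$\sqrt2\sum_{i<j}p_ip_j\|\xi^i-\xi^j\|\le\Big(\sum_ip_i\|\xi^i\|^2\Big)^{1/2}.\tag{5}$$

## 3. Clustering application

Let $M$ have any distribution $\mu$ on $\mathbb R^d$ with finite second moment, such as the uniform distribution on a data set. The data at noise level $t$ are $Y_t=M+\sqrt t\,G$.

Two maps are constructed, one from hard to soft clusterings and one from soft to hard clusterings. Each lowers the noise level slightly, and a separate step restores it.

### 3.1. First map

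**Lemma 4.** *Let $Y=V+\sigma\Sigma^{1/2}G$, with $\sigma>0$ and $G$ independent of $V$. Given a hard clustering $c$, discard its null cells and define*

$$f_i(v)=P[c(v+\sigma\Sigma^{1/2}G)=i],\qquad u_i=\sqrt{2\log(1/f_i)},\qquad\iota=c(Y).$$

*Then*

$$\|\Sigma^{1/2}\nabla f_i\|\le f_iu_i/\sigma,\qquad E\,u_\iota(V)\le\sigma F_Y(c)+4 .$$

*In particular, $T_V(f)\le F_Y(c)+4/\sigma$ when $\Sigma=I$.*

**Proof.** Let $c_v(g)=c(v+\sigma\Sigma^{1/2}g)$. Differentiating the Gaussian kernel gives $\Sigma^{1/2}\nabla f_i(v)=\sigma^{-1}E[G\,1_{c_v(G)=i}]$, and (2) yields the first bound. Fatou's lemma gives $E\,F_G(c_V)\le\sigma F_Y(c)$. The cell masses of $c_v$ are $f_i(v)$, so Lemma 2 yields the second bound. •

### 3.2. Change of noise level

Let $\rho_t$ be the density of $Y_t$, let $s_t=\nabla\log\rho_t$, and let $J(t)=\|s_t(Y_t)\|_2^2$. Since $s_t(Y_t)=(E[M\mid Y_t]-Y_t)/t$,

$$J(t)=d/t-t^{-2}\,\|M-E[M\mid Y_t]\|_2^2\le d/t.\tag{6}$$

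**Lemma 5.** *Let $0<r<t$, with $Y_t=Y_r+\sqrt{t-r}\,G$. Then $J(t)\le J(r)$. If $f$ is a soft clustering, so is $\tilde f(y)=E[f(Y_r)\mid Y_t=y]$, and*

$$T_{Y_t}(\tilde f)\le T_{Y_r}(f)+\sqrt{J(r)-J(t)} .$$

**Proof.** The functions $\rho_t$ and $\rho_t\tilde f_i$ are the convolutions of $\rho_r$ and $\rho_rf_i$ with the same Gaussian kernel. Differentiating the first gives the classical identity $s_t(Y_t)=E[s_r(Y_r)\mid Y_t]$. Hence

$$\|s_r(Y_r)-s_t(Y_t)\|_2^2=J(r)-J(t).$$

Assume $T_{Y_r}(f)<\infty$, so that $\rho_rf_i$ has an integrable gradient. Differentiating the second convolution gives

$$\nabla\tilde f_i(Y_t)=E\big[\nabla f_i(Y_r)+f_i(Y_r)\big(s_r(Y_r)-s_t(Y_t)\big)\,\big|\,Y_t\big].$$

Take norms and expectations, and sum over $i$. •

### 3.3. Second map

If exponential clocks are applied directly to $f$, then (5) bounds the penalty by a root mean square of $\|\nabla\log f_i\|$. This can be much larger than the mean, which is $T(f)$. The remedy is to split each membership into levels on which the logarithmic gradients have essentially a common bound. A level is drawn first, and a label is then drawn within it. The levels are designed so that the first draw costs almost nothing.

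**Lemma 6.** *Let $Y$ have a density, let $f$ be a soft clustering, and let $0<\sigma\le1$. There is a random hard clustering $c$ such that $P[c(y)=i]=Ef_i(y+\sigma G)$ for all $y$ and $i$, and*

$$E\,F_Y(c)\le(1+\kappa\sigma)\,T_{Y+\sigma G}(f)+\kappa\sigma^{-3}.$$

**Proof.** *(1) The levels.* Discard any $f_i$ that vanishes identically. Put $a=\sigma^{-2}$ and

$$g_i(y)=Ef_i(y+\sigma G),\qquad\tau(y)=E\sum_i\|\nabla f_i(y+\sigma G)\|,$$

$$u_i(y,z)=\Big(a^2+2\log\big(1+f_i(z)/g_i(y)\big)\Big)^{1/2}.$$

Then $\sum_i\|\nabla g_i\|\le\tau$ and $E\tau(Y)=T_{Y+\sigma G}(f)$.

Let $\chi(s)=\cos^2(\pi s/2)$ for $|s|\le1$, and $\chi(s)=0$ otherwise. This function is $C^1$, and its integer translates satisfy $\sum_l\chi(s-l)=1$ and $\sum_l|\chi'(s-l)|\le\pi$. Define

$$g_{il}(y)=E\big[f_i(y+\sigma G)\,\chi\big(u_i(y,y+\sigma G)-l\big)\big],\qquad w_l=\sum_ig_{il},\qquad\ell=\sum_l(l+1)w_l .$$

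The $g_{il}$ are $C^1$, and $\sum_lg_{il}=g_i$. Locally only finitely many are nonzero, and these have $l+1>a$.

Where $\chi(u_i-l)\ne0$, it holds that $l+1\le u_i+2$. Apply Lemma 1 to $h=f_i(y+\sigma\,\cdot)/g_i(y)$, multiply by $g_i(y)$, and sum over $i$. The result is

$$a\le\ell\le\sigma\tau+\kappa a.\tag{7}$$

Comparison with the law $(1-e^{-1})e^{-l}$, $l\ge0$, shows that the entropy of $(w_l)$ is at most $\ell$. Conditioning on $i$ cannot increase entropy, so Jensen's inequality gives

$$\sum_lw_l\sqrt{2\log(1/w_l)}\le\sqrt{2\ell},\qquad\sum_{i,l}g_{il}\sqrt{2\log(g_i/g_{il})}\le\sqrt{2\ell}.\tag{8}$$

*(2) The gradients.* Write $g_{il}$ as an integral over $z=y+\sigma G$, and differentiate in $y$ with $z$ fixed. Then $\nabla g_{il}=\alpha^{il}+\beta^{il}$, where

$$\alpha^{il}=\sigma^{-1}E[G\,f_i\,\chi(u_i-l)],\qquad\beta^{il}=E[f_i\,\chi'(u_i-l)\,\nabla_yu_i].$$

Since $\|\nabla_yu_i\|\le\|\nabla g_i\|/(ag_i)$,

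$$\sum_{i,l}\|\beta^{il}\|\le\frac\pi a\sum_i\|\nabla g_i\|\le\frac{\pi\tau}a .$$

Both $\sum_{i,l}\|\alpha^{il}\|$ and $\sum_i\|\nabla g_i\|$ are at most $\sqrt d/\sigma$. Thus the array $(g_{il})$ is globally Lipschitz in the $\ell_1$ norm.

The weight $f_i\chi(u_i-l)$ is at most $g_ie^{(l+1)^2/2}$, and the sum of these weights over $i$ is at most one. Two applications of (2) give

$$\|\alpha^{il}\|\le\frac{g_{il}}\sigma\Big(l+1+\sqrt{2\log(g_i/g_{il})}\Big),\qquad\Big\|\sum_i\alpha^{il}\Big\|\le\frac{w_l}\sigma\sqrt{2\log(1/w_l)} .$$

In view of (8), there is a decomposition $\nabla g_{il}=g_{il}\xi^{il}+r^{il}$ with

$$\|\xi^{il}\|\le\frac{l+1}\sigma,\qquad\max\Big\{\sum_{i,l}\|r^{il}\|,\ \sum_l\|\nabla w_l\|\Big\}\le\frac{\sqrt{2\ell}}\sigma+\frac{\pi\tau}a.\tag{9}$$

*(3) The rounding.* Take one family of clocks for the levels and an independent family for the labels. At $y$, let $l$ be the winner for $(w_l(y))_l$, and let $c(y)$ be the winner for $(g_{il}(y)/w_l(y))_i$. Then $P[c(y)=i]=g_i(y)$.

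Let primes denote values at a second point $y'$. Both points choose level $l$ with probability at most $w'_l$. By Lemma 3,

$$P[c(y)\ne c(y')]\le\sum_l|w_l-w'_l|+\sum_{l:\,w_l>0}\frac1{w_l}\sum_{i<j}|g_{il}g'_{jl}-g_{jl}g'_{il}| .$$

The right side is at most $2\sum_{i,l}|g_{il}-g'_{il}|$, so dominated convergence applies to its quotient by $\delta$ when $y'=y+\delta Z$. Together with Fatou's lemma over the clocks, this gives $E\,F_Y(c)\le E\,\psi(Y)$, where

$$\psi=\sqrt2\sum_l\|\nabla w_l\|+\sqrt2\sum_{l:\,w_l>0}\frac1{w_l}\sum_{i<j}\|g_{il}\nabla g_{jl}-g_{jl}\nabla g_{il}\| .$$

Substitute the decomposition into the second sum. By (5), the vectors $\xi^{il}$ contribute at most $\sum_lw_l(l+1)/\sigma=\ell/\sigma$. By the triangle inequality, the remainders contribute at most $\sqrt2\sum_{i,l}\|r^{il}\|$. Since $\ell\ge a$ implies $\sqrt\ell\le\sigma\ell$, (7) and (9) yield

$$\psi\le(1+4\sigma)\,\ell/\sigma+\kappa\sigma^2\tau\le(1+\kappa\sigma)\tau+\kappa\sigma^{-3}.\quad\bullet$$

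### 3.4. Equivalence proof

For $0\le\lambda\le1$, define the hard and soft optima

$$H_t(\lambda,X)=\inf_c\Big\{(1-\lambda)\frac{K_{Y_t}(c,X)}d+\lambda\frac{F_{Y_t}(c)}{\sqrt d}\Big\},$$

$$\hat H_t(\lambda,X)=\inf_f\Big\{(1-\lambda)\frac{K_{Y_t}(f,X)}d+\lambda\frac{T_{Y_t}(f)}{\sqrt d}\Big\}.$$

The second problem is convex. This scaling suits quantization at a fixed number of bits per feature, where $k$ is exponential in $d$. Section 4.3 gives an example in which both terms have order one.

**Theorem 2.** *For every distribution $\mu$ on $\mathbb R^d$ with finite second moment, there is a function $\varepsilon\ge0$ on $[1,2]$ with*

$$\int_1^2\varepsilon(t)\,dt\le\kappa d^{-1/8}$$

*such that, for all $t\in[1,2]$, all $k$, all prototypes $X$, and all $\lambda\in[0,1]$,*

$$\hat H_t\le(1+\varepsilon(t))H_t+\varepsilon(t),\qquad H_t\le(1+\varepsilon(t))\hat H_t+\varepsilon(t).$$

*If $\mu$ is supported on $n$ points, then $\varepsilon(t)\le\kappa\big(d^{-1/8}+\sqrt{(\log n)/d}\big)$ for every $t\in[1,2]$.*

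**Proof.** Put $\sigma=d^{-1/8}/2$ and

$$\omega(t)^2=\big(J(t-\sigma^2)-J(t+\sigma^2)\big)/d,\qquad\varepsilon(t)=\kappa(\sigma+\omega(t)).$$

Since $J$ is nonnegative and nonincreasing, (6) gives

$$\int_1^2\omega^2\,dt\le2\sigma^2J(1-\sigma^2)/d\le4\sigma^2 .$$

This proves the bound on $\int\varepsilon$.

Given a hard clustering $c$ at level $t$, apply Lemma 4 with $V=Y_{t-\sigma^2}$, and return to level $t$ by Lemma 5. The resulting soft clustering has penalty at most

$$F_{Y_t}(c)+4/\sigma+\omega\sqrt d .$$

Given a soft clustering $f$ at level $t$, pass to level $t+\sigma^2$ by Lemma 5, and apply Lemma 6 with $Y=Y_t$. The resulting hard clustering has expected penalty at most

$$(1+\kappa\sigma)\big(T_{Y_t}(f)+\omega\sqrt d\big)+\kappa\sigma^{-3}.$$

In either direction, Observation 2 shows that $(K/d)^{1/2}$ grows by at most $2\sigma$, with $K$ averaged over the clocks in the second case. Also $\sigma^{-3}/\sqrt d\le\kappa\sigma$. Some realization of the clocks has objective at most the average, and both inequalities follow.

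Finally, suppose that $\mu$ has $n$ atoms. Draw $M'$ from the conditional law of $M$ given $Y_t$, conditionally independently of $M$. Then $G'=(Y_t-M')/\sqrt t$ is standard Gaussian, and

$$M'-M=\sqrt t\,E[G-G'\mid M,M'].$$

By (3), $\|M-E[M\mid Y_t]\|_2\le\|M-M'\|_2\le4\sqrt{t\log n}$. Now (6) gives $\omega^2\le\kappa(\sigma^2+(\log n)/d)$. •

The error does not depend on $X$, so the inequalities persist after minimizing over $k$ prototypes. The choice of prototypes can also be made part of the convex program, by the usual facility location constraint.

Let $X$ now be a finite list of candidates, of any length. Let $H_t^k$ be the hard optimum when at most $k$ candidates are used. Let $\hat H_t^k$ be the soft optimum under the convex constraint $\sum_i\sup_yf_i(y)\le k$.

**Theorem 3.** *Suppose that $E\|M\|^2\le d$ and that the origin is a candidate. With $\varepsilon$ as in Theorem 2, up to an absolute factor, and $k'=\lceil\kappa kd\log2k\rceil$,*

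$$\hat H^k_t\le(1+\varepsilon(t))H^k_t+\varepsilon(t),\qquad H^{k'}_t\le(1+\varepsilon(t))\hat H^k_t+\varepsilon(t).$$

**Proof.** Lemmas 4 and 5 do not increase any $\sup f_i$, which gives the first inequality.

For the second, let $z_i=\sup f_i$ for the soft clustering entering Lemma 6. Since $\sum_iEf_i(y+\sigma G)^2/g_i(y)\le\sum_i z_i\le k$, Jensen's inequality gives

$$\ell(y)\le\ell_0:=2+\sigma^{-2}+\sqrt{2\log(1+k)} .$$

Put $b=\ell_0/\sigma^2$, and call label $i$ *open* if its clock satisfies $e_i\le bz_i$. The expected number of open labels is at most $bk$.

Given the level $l$ at $y$, the variable $\min_ie_i/g_{il}$ is exponential with rate $w_l$. The winning label is open whenever this minimum is at most $b$. Splitting the sum at $l+1=\sqrt{b\ell_0}$ shows that the label fails to be open with probability at most

$$\sum_lw_le^{-bw_l}\le\frac{\sqrt{b\ell_0}}b+\frac{\ell_0}{\sqrt{b\ell_0}}=2\sigma .$$

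Assign all cells whose labels are not open to the origin. Merging cells does not increase $F$, and the expected error grows by at most $2\sigma E\|Y_t\|^2\le6\sigma d$.

With probability at least $1-\sigma$, at most $1+bk/\sigma\le k'$ labels remain. Conditioning on this event multiplies the expected objective by at most $(1-\sigma)^{-1}$. •

## 4. Gaussian data

Let $Y\sim N(0,S)$, with link covariance $\Sigma$. Rescale the data and $\delta$ so that $0\prec\Sigma\preceq S\preceq I$. The two matrices need not commute. Put $L=\log k$, where $k\ge2$. The natural scale is now $L$, and the objective is

$$\Psi_\lambda(c)=(1-\lambda)\frac{\min_XK_Y(c,X)}L+\lambda\frac{F_Y(c)}{\sqrt L}.$$

It will be compared with the matrix program

$$\begin{aligned}\Psi^*_\lambda=\min_C\ &(1-\lambda)\frac{\operatorname{tr}C}L+\lambda\Big(\frac{\operatorname{tr}\Sigma(C^{-1}-S^{-1})}L\Big)^{1/2}\\ \text{subject to }&0\prec C\preceq S,\qquad\det C\ge k^{-2}\det S.\end{aligned}\tag{10}$$

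The matrix $C$ plays the role of the covariance within a cluster.

For the proofs, replace $Y$ by $S^{-1/2}Y$ and $C$ by $S^{-1/2}CS^{-1/2}$. Then $Y$ is standard Gaussian, the error is measured by the form $y^TSy$, and the link covariance is $A=S^{-1/2}\Sigma S^{-1/2}\preceq I$. The two traces in (10) become $\operatorname{tr}SC$ and $\operatorname{tr}A(C^{-1}-I)$. The constraints become $0\prec C\preceq I$ and $-\log\det C\le2L$, and they imply $\operatorname{tr}(I-C)\le2L$.

By this bound and (3), both optima lie within $2$ of the value for a single cluster. Hence $L$ may be assumed large. Put $\eta=L^{-1/8}$.

### 4.1. Lower bound

The argument is a Bayesian Cramér–Rao bound in the manner of Van Trees [16]. That bound needs the second moment of a score, whereas Lemma 4 controls only its first moment. Conditioning on a noisy level closes this gap.

**Lemma 7.** *Every hard clustering with at most $k$ cells satisfies $\Psi_\lambda(c)\ge\Psi^*_\lambda-\kappa L^{-1/9}$.*

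**Proof.** A single cell corresponds to $C=I$. Assume therefore that $c$ has at least two nonnull cells and finite penalty.

*(1) A noisy level.* Put $\sigma=L^{-1/4}$, and write

$$Y=(I-\sigma^2A)^{1/2}W+\sigma A^{1/2}G,$$

with $W$ standard Gaussian and independent of $G$. Apply Lemma 4, regarding $f_i$ and $u_i$ as functions of $W$. The matrix $(I-\sigma^2A)^{1/2}$ is a contraction commuting with $A$, and $\nabla\log f_i=-u_i\nabla u_i$. Hence $\|A^{1/2}\nabla u_i\|\le1/\sigma$.

Let $R=u_\iota(W)+N$, where $N$ is an independent standard normal scalar. The likelihood of $(\iota,R)=(i,r)$ given $W=w$ is $f_i(w)\varphi(r-u_i(w))$. It is bounded and has bounded gradient in $w$. Its logarithmic gradient, evaluated at the sample, is

$$\xi=(2N-R)\nabla u_\iota(W).$$

Write $E_r$ for expectation given $R=r$, and set $j_r=E_r\|A^{1/2}\xi\|^2$. Minkowski's inequality and Lemma 4 give

$$E\sqrt{j_R}\le(E|R|+2)/\sigma\le F_Y(c)+7/\sigma.\tag{11}$$

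Let $D_r$ be the relative entropy, with respect to $\gamma$, of the law of $W$ given $R=r$. Then $ED_R$ is the mutual information of $W$ and $R$. The quantity $\frac12Eu_\iota(W)^2$ is the conditional entropy of $\iota$ given $W$, so it is at most $L$. Data processing and the capacity formula for the Gaussian channel [10] give $ED_R\le\frac12\log(1+2L)$. Thus

$$\beta_r:=\sqrt{LD_r}+D_r\quad\text{satisfies}\quad E\beta_R\le\kappa\sqrt{L\log L}.\tag{12}$$

*(2) Moments at a fixed level.* Fix $r$, and define

$$m=E_r[W\mid\iota],\qquad B=E_r\,mm^T,\qquad\Delta=E_r\,WW^T-I,$$

$$\Gamma=E_r(W-m)(W-m)^T=I+\Delta-B .$$

Conditioning further on $\iota$ raises the average relative entropy by at most $L$. Gaussian laws maximize entropy at fixed covariance, and $\log\det$ is concave. Therefore

$$\operatorname{tr}B+\operatorname{tr}\Gamma-d-\log\det\Gamma\le2(L+D_r).\tag{13}$$

In particular, $\operatorname{tr}B\le2(L+D_r)$.

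For symmetric $U$ and $|\theta|\le1/(4\|U\|)$,

$$\log E\,e^{\theta(G^TUG-\operatorname{tr}U)}\le2\theta^2\|U\|_F^2 .$$

The entropy inequality then gives $|\operatorname{tr}U\Delta|\le\kappa(\|U\|_F\sqrt{D_r}+\|U\|D_r)$. Consequently,

$$\|U\|\le b\ \text{ and }\ \|U\|_F\le b\sqrt{\operatorname{tr}B}\quad\Longrightarrow\quad|\operatorname{tr}U\Delta|\le\kappa b\beta_r.\tag{14}$$

*(3) A feasible matrix.* Define, through the eigenvalues of $B$,

$$\hat B=(1-\eta)\min(B,I),\qquad\hat C=I-\hat B,\qquad Q=\hat C^{-1}-I .$$

Then $(I+Q)\hat B=Q$, and (14) applies to $Q$ with $b=1/\eta$.

Gaussian integration by parts, conditionally on $(\iota,R)$, gives $E_r[\xi\mid\iota]=m$ and $E_r\,\xi(W-m)^T=\Gamma-I$. The second moment matrix of $\xi-m+Q(W-m)$ is positive semidefinite, so

$$\begin{aligned}E_r\,\xi\xi^T&\succeq B+Q(I-\Gamma)+(I-\Gamma)Q-Q\Gamma Q\\&=(I+Q)^2B-Q^2-(Q\Delta+\Delta Q+Q\Delta Q).\end{aligned}$$

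The matrices $B$, $\hat B$, and $Q$ commute, and $B\succeq\hat B$. Hence $(I+Q)^2B-Q^2\succeq Q$. Take the trace against $A$, and apply (14) to $AQ+QA+QAQ$. This gives

$$\operatorname{tr}AQ\le j_r+\kappa\beta_r/\eta^2.\tag{15}$$

Next, concavity gives $\log\det\Gamma\le\log\det\hat C+\operatorname{tr}\Gamma-d+\operatorname{tr}Q\Gamma$. Moreover,

$$\operatorname{tr}Q\Gamma\le\operatorname{tr}Q(I-\hat B)+\operatorname{tr}Q\Delta=\operatorname{tr}\hat B+\operatorname{tr}Q\Delta .$$

Substitution in (13) yields

$$-\log\det\hat C\le2L+\kappa\beta_r/\eta.\tag{16}$$

Let $\Pi$ project onto the eigenspaces of $B$ with eigenvalue above one. Its rank is at most $\operatorname{tr}B$, and $B-I\preceq\Delta$. By (14),

$$\operatorname{tr}(B-\hat B)\le\eta\operatorname{tr}B+\operatorname{tr}\Pi\Delta\le2\eta L+\kappa\beta_r.\tag{17}$$

If necessary, raise eigenvalues of $\hat C$ toward one until the determinant constraint holds, and call the resulting matrix $C_r$. On $(0,1]$ the logarithm increases at least as fast as its argument. Hence (16) gives $\operatorname{tr}(C_r-\hat C)\le\kappa\beta_r/\eta$. Since $C_r$ is feasible and $C_r\succeq\hat C$, (15) and (17) imply

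$$\Psi^*_\lambda\le(1-\lambda)\frac{\operatorname{tr}S-\operatorname{tr}SB}L+\lambda\sqrt{\frac{j_r}L}+\kappa\Big(\eta+\frac{\beta_r}{\eta L}+\frac1\eta\sqrt{\frac{\beta_r}L}\Big).\tag{18}$$

*(4) Averaging.* The best prototypes are the cell means, so

$$\min_XK_Y(c,X)=\operatorname{tr}S-\|S^{1/2}E[Y\mid\iota]\|_2^2 .$$

The Gaussian vector $Y-W$ has covariance at most $2\sigma^2I$. By (3), $\|E[Y-W\mid\iota]\|_2\le2\sigma\sqrt L$ and $\|E[W\mid\iota]\|_2\le\sqrt{2L}$. Jensen's inequality now gives

$$\|S^{1/2}E[Y\mid\iota]\|_2^2\le E\operatorname{tr}SB+\kappa\sigma L,$$

where $B$ depends on $R$. Average (18) over $R$, using (11) and (12). The total error is at most $\kappa L^{-1/8}(\log L)^{1/4}\le\kappa L^{-1/9}$. •

### 4.2. Upper bound

The construction is a random codebook with the likelihood encoder and its soft covering estimate [17], made deterministic by exponential clocks as in [18]. The additional point is that it also has the right penalty.

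**Lemma 8.** *There are prototypes $x^j$, real numbers $b_j$, and a positive definite matrix $C$ such that the clustering*

$$c(y)=\arg\min_{1\le j\le k}\big\{(y-x^j)^TC^{-1}(y-x^j)+b_j\big\}\tag{19}$$

*satisfies $\Psi_\lambda(c)\le\Psi^*_\lambda+\kappa L^{-1/8}$.*

**Proof.** Let $C_0$ be optimal in the standardized program. Put $C=(1-\eta)C_0+\eta I$ and $B=I-C$. Then

$$\|C^{-1}\|\le1/\eta,\qquad\operatorname{tr}B\le-\log\det C\le2(1-\eta)L,$$

and the objective at $C$ is at most $\Psi^*_\lambda+2\eta$.

Draw $x^1,\dots,x^k$ independently from $N(0,B)$. Let $\varphi_C$ be the density of $N(0,C)$, and let $p(y)$ be the probability vector proportional to $(\varphi_C(y-x^j))_j$. Let $c(y)$ be the winner for $p(y)$. This clustering has the form (19).

Put $\iota=c(Y)$ and

$$h_1(x,y)=2y^TSx-x^TSx,\qquad h_2(x,y)=\|A^{1/2}C^{-1}(x-By)\|^2 .$$

For fixed prototypes the map $p$ is Lipschitz, and $p_i\nabla p_j-p_j\nabla p_i=p_ip_jC^{-1}(x^j-x^i)$. The definition of $K$, together with Lemma 3, Fatou's lemma, and (5), therefore gives

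$$E\,K_Y(c,X)=\operatorname{tr}S-Eh_1(x^\iota,Y),\qquad E\,F_Y(c)\le\big(Eh_2(x^\iota,Y)\big)^{1/2}.\tag{20}$$

Consider a second law $\tilde P$ for $(X,\iota,Y)$. The prototypes are drawn as before, $\iota$ is uniform, and $Y-x^\iota$ is an independent $N(0,C)$ vector. Under this law $Y$ is standard Gaussian and $x^\iota-BY$ has covariance $BC$. Thus

$$\tilde Eh_1=\operatorname{tr}SB,\qquad\tilde Eh_2=\operatorname{tr}A(C^{-1}-I).\tag{21}$$

It remains to compare the two laws. Under both, $\iota$ has conditional law $p(Y)$ given $(X,Y)$. With $r(x,y)=\log(\varphi_C(y-x)/\varphi_I(y))$, their total variation distance is therefore

$$\epsilon=\tfrac12E\Big|k^{-1}\sum_je^{r(x^j,Y)}-1\Big| .$$

Split each summand according to whether $r\le\theta:=(1-\eta/2)L$. Bound the lower part by its conditional variance given $Y$, and the upper part by its mean. This gives

$$\epsilon\le\sqrt{e^\theta/k}+\tilde P[r(x^\iota,Y)>\theta].$$

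Under $\tilde P$, the variable $r+\frac12\log\det C$ is distributed as $\sum_i\sqrt{\nu_i}\,G_iZ_i$, where the $\nu_i$ are the eigenvalues of $B$. Its moment generating function at $0\le s\le1/2$ is

$$\prod_i(1-s^2\nu_i)^{-1/2}\le e^{2s^2L}.$$

Taking $s=\eta/8$ yields $\epsilon\le2e^{-\eta^2L/32}$.

Each $h\in\{h_1,h_2\}$ is a quadratic form in Gaussian variables. Its $L^2$ norm is at most $\kappa L/\eta^2$, both under $\tilde P$ and for an independent pair $(x^j,Y)$. For such forms, hypercontractivity gives $\|h\|_q\le(q-1)\|h\|_2$ when $q\ge2$ [19]. With $q=L+2$, under the original law,

$$\|h(x^\iota,Y)\|_2\le\Big(\sum_jE|h(x^j,Y)|^q\Big)^{1/q}\le\kappa L^2/\eta^2 .$$

By the Cauchy–Schwarz inequality, $|Eh-\tilde Eh|\le\kappa\sqrt\epsilon\,L^2/\eta^2\le\kappa$. Equations (20) and (21) now give

$$E\Psi_\lambda(c)\le\Psi^*_\lambda+2\eta+\kappa/\sqrt L,$$

and some realization does at least as well. The form (19) is preserved on returning to the original coordinates. •

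Lemmas 7 and 8 together prove the following theorem.

**Theorem 4.** *Let $Y\sim N(0,S)$, and let the link covariance satisfy $0\prec\Sigma\preceq S\preceq I$. For every $d$, every $k\ge2$, and every $\lambda\in[0,1]$,*

$$\Big|\inf_c\Psi_\lambda(c)-\Psi^*_\lambda\Big|\le\kappa(\log k)^{-1/9},$$

*where the infimum is over all Borel partitions into at most $k$ cells and $\Psi^*_\lambda$ is given by (10). A clustering of the form (19), whose cells are convex polyhedra, attains the infimum to within $\kappa(\log k)^{-1/9}$.*

The error is measured against $L$, the order of the largest possible reduction in K-Means error. The theorem is thus informative when the number of eigenvalues of $S$ of order one is at least of order $\log k$.

### 4.3. The tradeoff curve

Return to the original coordinates. For $\theta\ge0$, let $C(\theta)$ minimize

$$\operatorname{tr}C+\theta\operatorname{tr}\Sigma C^{-1}$$

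over the compact convex feasible set of (10). For $\theta>0$ the objective is strictly convex. For $\theta=0$, the midpoint of two distinct minimizers would have slack in the determinant constraint and could be shrunk. So $C(\theta)$ is unique, and hence continuous in $\theta$. The first order condition shows that $C(\theta)=S$ once $\theta S^{-1}\Sigma S^{-1}\succeq I$.

Let $C\ne S$ solve (10) for some $\lambda<1$. Bounding the square root above by its tangent at $C$ shows that $C=C(\theta)$, where

$$\frac\lambda{1-\lambda}=2\theta\Big(\frac{\operatorname{tr}\Sigma(C(\theta)^{-1}-S^{-1})}L\Big)^{1/2}.\tag{22}$$

Thus one continuous path of convex programs contains every global solution of (10), for every $\lambda$. The right side of (22) vanishes at both ends of the path, so $\lambda$ always turns back along it.

For example, take $S=\Sigma=I$ and $k=\lceil e^{\varrho d}\rceil$, with $\varrho\ge\frac12\log2$ fixed. Uniqueness and symmetry make $C(\theta)$ a multiple of $I$. For fixed $\beta\ge0$, Theorem 4 gives

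$$\lim_{d\to\infty}\ \inf_{c,X}\Big\{\frac{K_Y(c,X)}d+\beta\frac{F_Y(c)}{\sqrt d}\Big\}=\min_{e^{-2\varrho}\le s\le1}\Big\{s+\beta\sqrt{1/s-1}\Big\}.$$

A value $s<1$ beats the single cluster $s=1$ exactly when $\beta<\sqrt{s(1-s)}$. The minimizer therefore jumps from $s=1/2$ to $s=1$ at $\beta=1/2$. The point $s=1/2$ removes the most error per unit of constraint violation, and it uses half a bit per feature.

## 5. Conclusion

For local must-link constraints, the questions raised in [1] have asymptotic answers. In the high dimensional setting of Theorem 2, the discrete assignment problem has asymptotically the same value as a convex one, which has no nonglobal local minima. The standard relaxation needs only a factor of $\sqrt2$ on its penalty, and Lemma 6 converts its solutions into hard clusterings.

For Gaussian data with many clusters, the restriction to convex cells costs nothing at leading order, provided a metric and additive weights may be chosen. The solutions of the limiting matrix program lie on one path along which $\lambda$ is not monotone. This supports the view in [1] that the curve should be followed by a parameter other than $\lambda$. In the isotropic example, the weight at which the optimum jumps gives a canonical stopping point.

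Several problems remain. The convex programs of Section 3 are infinite dimensional, and no efficient algorithm for them is claimed. The error exponents have not been optimized. It is not settled here whether Theorem 2 has genuinely exceptional noise levels, or how the tradeoff changes for links of fixed positive length.
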